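# The computational threshold for inferring social ties with attractive factors

Claude

*Autonomous unpublished manuscript*

**Abstract** Factor graphs for inferring social ties attach a label to each relationship and couple related labels in groups. We ask when their posteriors can be computed. Suppose that labels are binary, each tie lies in at most $r\ge2$ groups, and the group factors come from a fixed finite family of attractive pairwise factors. Let $\lambda$ be the largest eigenvalue of the correlation matrix of one isolated group. If $(r-1)(\lambda-1)\le1$, Gibbs sampling takes polynomial time for every network, all attributes and every partial labeling. Otherwise approximate inference is #BIS-hard. For ties coupled at their two endpoints, the threshold is therefore $\lambda=2$. We also classify power-law reinforcement, where a group with $d$ positive ties has weight $(d!)^\gamma$, $\gamma\ge0$. It is tractable for $\gamma\le1/r$ and #BIS-hard for $\gamma>1/r$. Finally, for pairwise factors strictly below the threshold, we bound the error caused by discarding factors in distributed learning. Above the threshold, discarding one factor can change the marginals of $M$ ties by a total of $\Omega(M/\log M)$.

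**Keywords** Social ties · Factor graph model · Approximate inference · Complexity dichotomy · Holant problems · Distributed learning

## 1 Introduction

The type of one relationship is evidence about the types of others. A researcher who advises one coauthor probably advises more, and two colleagues who receive the same emails probably have similar relationships with the sender. Zhuang et al. (2012) built their partially-labeled pairwise factor graph model (PLP-FGM) on this observation. Its variables are the edges of the social network, and most of its correlation factors join edges that share a user.

Prediction, learning and active selection in this model all need posterior marginals. Zhuang et al. approximate them by loopy belief propagation. For large networks they also partition the factor graph and discard the factors between parts, leaving the analysis of this step open. Thus two questions lie beneath the whole framework. How much correlation can the model express before inference becomes intractable? And when is it safe to cut the network?

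Attraction alone does not make inference easy. Attributes push different ties toward different labels, and the attractive Ising model with such conflicting fields is #BIS-hard (Goldberg and Jerrum 2007). Here #BIS is the problem of approximately counting independent sets in bipartite graphs, which is widely conjectured to be intractable. The known sharp threshold concerns all interaction graphs of a given maximum degree. It does not determine the threshold for factors made of dense, overlapping groups of ties.

**Motivating examples** Suppose that each user has $\Delta$ ties, one of which is coupled to all her others with strength $J$. The maximum-degree criterion gives efficient inference for $\tanh J<1/(2\Delta-3)$. Our theorem shows that the threshold is $\tanh J=1/\sqrt{2\Delta-3}$. If instead each user has three mutually coupled ties, the threshold is $\tanh J=(3-\sqrt5)/2$. Both values come from examining a single user.

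**Results** All factors are strictly positive, attributes and partial labels are arbitrary, and each tie lies in at most $r$ groups. We associate with a binary factor $g$ a number $\lambda(g)$, its *amplification*.

- *Pairwise factors have an exact threshold.* A finite family of attractive binary pairwise factors is tractable if all its members satisfy $(r-1)(\lambda(g)-1)\le1$, and #BIS-hard otherwise (Theorem 4).
- *Hardness extends to higher-order factors.* It holds for every connected attractive binary factor that violates this inequality (Theorem 3).
- *Reinforcement obeys a square-root law.* For power-law reinforcement at both endpoints, the critical exponent is $1/2$. The algorithm allows unbounded degrees and any number of relationship types (Theorems 2 and 4).
- *Partitioning has the same threshold.* For attractive binary pairwise factors, the effect of discarded factors is controlled strictly below the threshold and can be nearly global above it (Theorem 5).

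**Organization** Section 2 formulates the problem. Sections 3 and 4 analyze the algorithms, and Section 5 proves hardness. Section 6 treats distributed learning, Section 7 reviews related work, and Section 8 concludes.

## 2 Overview

### 2.1 Problem formulation

Let $E$ be a set of $M\ge2$ ties. Except in Section 4, tie $e$ has a label $y_e\in\{0,1\}$, also written $\sigma_e=2y_e-1$.

**Definition 1 (Grouped factor graph)** A grouped factor graph consists of attribute factors $f_e>0$, groups $B\subseteq E$ with correlation factors $g_B>0$, and known labels on some ties. On labelings that agree with the known labels, its posterior is

$$p(y)=\frac1Z\prod_e f_e(y_e)\prod_B g_B(y_B).$$

Its *overlap* is the largest number of groups containing one tie.

When each group consists of the ties of one user, the overlap is at most two. Larger overlap accommodates further groups, such as co-location.

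**Definition 2 (Attractive factor)** A factor $g$ is *attractive* if $g(x\vee y)g(x\wedge y)\ge g(x)g(y)$. Two of its positions are *strictly attractive* if the mixed second difference of $\ln g$ in them is positive for all values of the other positions. The factor is *connected* if these pairs form a connected graph. An attractive *pairwise* factor has the form

$$g(\sigma)=\exp\Big(\sum_{a<b}J_{ab}\sigma_a\sigma_b\Big),\qquad J_{ab}\ge0.$$

Unary terms can be moved into the attributes. Binary pair factors that satisfy the monotonicity condition of Zhuang et al. (2012, footnote 2) then have this form.

**Definition 3 (Amplification)** The amplification $\lambda(g)$ is the supremum, over real fields $h$, of the largest eigenvalue of the correlation matrix of the law proportional to $g(y)e^{h\cdot y}$.

For attractive pairwise factors, we will see that $\lambda(g)$ is simply the largest eigenvalue of $(\mathbb E\,\sigma_a\sigma_b)_{a,b}$ under the law proportional to $g$.

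**Problem 1 (Tie inference)** Fix a family $\mathcal G$ of factors and $r\ge2$. In $\mathrm{Infer}(\mathcal G,r)$, the input is a grouped factor graph of overlap at most $r$ with correlation factors from $\mathcal G$, together with $\varepsilon>0$. The task is to estimate every posterior marginal within $\varepsilon$.

We call the problem *tractable* if a randomized algorithm solves it in time polynomial in the input size and $1/\varepsilon$. By labeling ties one at a time, this is equivalent to approximating $Z$ within relative error $\varepsilon$. Hardness refers to randomized approximation-preserving reductions (Dyer et al. 2004). Fixed real parameters are assumed computable in polynomial time, and we ignore exponentially small rounding errors. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 Our approach

The algorithm is the *Gibbs sampler*, which repeatedly picks a uniformly random unlabeled tie and redraws its label given all the others. We start it from the product law given by the unary terms.

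The intuition is that a group passes on a perturbation with gain $\lambda-1$, and a tie forwards it to $r-1$ other groups. For the algorithms, we must show that short cycles do not increase this gain. For hardness, we turn a gain above one into a fluctuation of a whole network. We then shape that fluctuation into a binary variable, without having to identify the network's phases.

## 3 Inference with pairwise factors

### 3.1 Known inequalities

Consider an Ising model proportional to $\exp(\frac12\sigma^TJ\sigma+h\cdot\sigma)$, where $J$ is symmetric with nonnegative entries. Write $\langle\cdot\rangle$ for expectation at $h=0$, and put $\Gamma_{ab}=\langle\sigma_a\sigma_b\rangle$.

We use the FKG inequality: increasing functions have nonnegative covariance under any attractive law. We also use Griffiths' inequalities: $\Gamma$ is entrywise nonnegative and increasing in $J$. See Grimmett (2006) for this background. Three further results are needed.

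**Fact 1** (Lebowitz 1974) For spins $a,b,c,d$,

$$\langle abcd\rangle\le\langle ab\rangle\langle cd\rangle+\langle ac\rangle\langle bd\rangle+\langle ad\rangle\langle bc\rangle .$$

**Fact 2** (Ding et al. 2023) For every field $h$,

$$0\le\tfrac12\big(\mathbb E_h[\sigma_b\mid\sigma_a=1]-\mathbb E_h[\sigma_b\mid\sigma_a=-1]\big)\le\Gamma_{ab}.$$

The middle quantity equals $\mathrm{Cov}_h(\sigma_a,\sigma_b)/\mathrm{Var}_h(\sigma_a)$. Hence both the covariance and the correlation coefficient lie in $[0,\Gamma_{ab}]$. This proves the formula for $\lambda(g)$ stated after Definition 3. Known labels are limits of large fields, so the covariance bound also holds under partial labelings.

**Fact 3** (Chen and Eldan 2022) Suppose that, for each $s\in[0,1]$, the model on $N$ spins with couplings $sJ$ has covariance norm at most $\alpha(s)$ under every field. Then each Gibbs step for couplings $J$ multiplies the relative entropy to the stationary law by at most

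$$1-\frac1N\exp\Big(-2\|J\|\int_0^1\alpha(s)\,ds\Big).$$

This is their stochastic localization bound with the matrix $(J+\|J\|I)/2$.

### 3.2 Theoretical analysis

We first bound the correlations of a network by those of its isolated groups.

**Lemma 1** *Suppose that the overlap is at most $r$ and all correlation factors are attractive and pairwise, with $\lambda(g_B)\le\lambda$ and $(r-1)(\lambda-1)<1$. Then*

$$\|\Gamma\|\le\chi:=\frac{\lambda}{1-(r-1)(\lambda-1)}.$$

*Proof* Give every group private copies of its ties, so that the groups are independent. Let $A$ be the zero-field correlation matrix of these copies minus the identity. It is nonnegative, symmetric and block diagonal, so $\|A\|\le\lambda-1$.

We recover the network by merging classes of copies of the same tie, two classes at a time. Every intermediate model is attractive and has zero field. Let $\Pi_{ij}=1$ when $i\ne j$ are copies in the same class, and $\Pi_{ij}=0$ otherwise. Then $\|\Pi\|\le r-1$, so

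$$W=\sum_{k\ge0}A(\Pi A)^k$$

converges. Its entries sum the weights of walks that alternate between $A$-steps and $\Pi$-steps.

We claim that distinct classes $a,c$ always satisfy $\langle ac\rangle\le\sum_{i\in a,j\in c}W_{ij}$. Initially this is an equality. Merging classes $u,v$ replaces $\langle F\rangle$ by

$$\langle F\rangle'=\frac{\langle F\rangle+\langle Fuv\rangle}{1+\langle uv\rangle}.$$

In particular $\langle uc\rangle'\le\langle uc\rangle+\langle vc\rangle$, which proves the claim for the merged class. For two other classes, Fact 1 gives

$$\langle ac\rangle'\le\langle ac\rangle+\langle au\rangle\langle vc\rangle+\langle av\rangle\langle uc\rangle .$$

The first term is bounded by walks that use no new $\Pi$-step. The other two are bounded by walks that use exactly one new step, in the two possible directions. These sets of walks are disjoint, which proves the claim.

Let $P$ be the incidence matrix of copies and ties, so that $\|P\|^2\le r$. At the end of the merging,

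$$\Gamma\le I+P^TWP\quad\text{entrywise}.\tag{1}$$

Therefore $\|\Gamma\|\le1+r(\lambda-1)/(1-(r-1)(\lambda-1))=\chi$. □

**Theorem 1** *Consider attractive binary pairwise factors with overlap at most $r$, arbitrary attributes and arbitrary known labels.*

*(a) Under the hypothesis of Lemma 1, the Gibbs sampler is within total variation distance $\varepsilon$ of $p$ after $O(M\log(M/\varepsilon))$ steps. The constant depends only on $r$ and $\lambda$.*

*(b) If the factors come from a fixed finite family with $(r-1)(\lambda(g)-1)\le1$ for all its members, then $M^{O(1)}\log(2/\varepsilon)$ steps suffice.*

*Proof* (a) Put $\rho=\lambda-1<1$, and assume $\rho>0$ since otherwise the labels are independent. Within a group, Griffiths' inequality gives $\tanh J_{ab}\le A_{ab}\le\rho$. By convexity, $J_{ab}\le A_{ab}\operatorname{artanh}(\rho)/\rho$. The total coupling matrix thus has norm at most $r\operatorname{artanh}\rho$.

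By Fact 2, Griffiths' inequality and Lemma 1, we may take $\alpha(s)=\chi$ in Fact 3. The initial relative entropy is $O(M\|J\|)$, and Pinsker's inequality finishes the proof.

(b) Let $C_{ab}(s)$ be a zero-field correlation in one isolated factor with its couplings multiplied by $s$, where $a\ne b$. If no path of positive couplings joins $a$ and $b$, it vanishes. Otherwise it is the probability that $a$ and $b$ are connected in the random-cluster representation.

For $s>0$, its derivative is a positive combination of covariances between this event and the edge indicators (Grimmett 2006, Theorem 3.12). All these covariances are nonnegative. The covariance is positive for an edge on a simple path from $a$ to $b$, because that edge is pivotal with positive probability.

Since the family is finite, there is consequently a constant $c>0$ such that

$$C_{ab}(s)\le(1-c(1-s))\,C_{ab}(1)\qquad(0\le s\le1)$$

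for all its factors. Lemma 1 now allows $\alpha(s)=\min\{M,2/(c(1-s))\}$, whose integral is $O(\log M)$. Since $\|J\|=O(1)$, Fact 3 gives a contraction rate of $M^{-O(1)}$. □

## 4 Inference with reinforcement factors

If all pairs in a group have the same coupling, each additional positive tie multiplies the odds of the next by a constant. Large groups then cross the threshold. Reinforcement with diminishing strength can remain tractable at every group size.

In this section labels range over any finite set. Let $d_{B,c}$ be the number of ties of $B$ with label $c$.

**Definition 4 (Reinforcement factor)** A factor has *reinforcement exponent at most $\gamma$* if $g_B=\prod_c\varphi_{B,c}(d_{B,c})$, where each ratio $\kappa(d)=\varphi_{B,c}(d+1)/\varphi_{B,c}(d)$ satisfies

$$1\le\frac{\kappa(d)}{\kappa(d-1)}\le\Big(1+\frac1d\Big)^\gamma\qquad(d\ge1).$$

Facts 1 and 2 do not apply to these factors. We replace them with an inequality for two variables.

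**Lemma 2** *Let $\nu_0$ be a product law of two finite variables $(i,k)$, and let $\nu\propto\omega\nu_0$ with $\omega\ge1$. For any function $F$, put $U=F-\mathbb E_\nu[F\mid k]$ and $V=F-\mathbb E_\nu[F\mid i]$. Then*

$$\mathbb E_\nu[UV]\ge-\tfrac12\,\mathbb E_\nu\big[(\omega-1)(U^2+V^2)\big].$$

*Proof* Work in $L^2(\nu_0)$. Let $Q$ project onto the orthogonal complement of the additive functions $u(i)+v(k)$. The function $\omega U$ has mean zero given $k$, and $\omega V$ has mean zero given $i$. Their additive parts are therefore centered functions of $i$ and of $k$ respectively, and are orthogonal. Thus

$$\mathbb E_{\nu_0}[\omega^2UV]=\mathbb E_{\nu_0}[Q(\omega U)\,Q(\omega V)]\ge-\tfrac14\|Q(\omega(U-V))\|^2 .$$

Since $U-V$ is additive, we may replace $\omega$ by $\omega-1$ on the right. Dropping $Q$ and using $(\omega-1)^2\le\omega(\omega-1)$ gives

$$\mathbb E_\nu\big[\omega UV+\tfrac14(\omega-1)(U-V)^2\big]\ge0 .$$

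The integrand equals $UV+\frac14(\omega-1)(U+V)^2$, and $(U+V)^2\le2(U^2+V^2)$. □

**Theorem 2** *Suppose that the overlap is at most $r$ and all correlation factors have reinforcement exponent at most $\gamma\le1/r$. For arbitrary attributes and known labels, the spectral gap of the Gibbs sampler is at least $(1-r\gamma)/M$. If $r\gamma=1$, it is at least $1/(3M^2\ln M)$. In both cases inference is tractable.*

*Proof* For each unlabeled tie let $L_eF=F-\mathbb E[F\mid y_{E\setminus e}]$, and let $L=\sum_eL_e$. Each $L_e$ is an orthogonal projection in $L^2(p)$.

Condition on all labels except those of $e$ and $e'$. Their law has the form in Lemma 2, with $\omega_{ee'}=1$ when the labels differ. When both labels equal $c$,

$$1\le\omega_{ee'}\le\prod_{B\ni e,e'}\Big(1+\frac1{d_{B,c}-1}\Big)^\gamma\le1+\sum_{B\ni e,e'}\frac{\gamma}{d_{B,c}-1}.$$

The last step is the weighted arithmetic–geometric mean inequality, which applies because $r\gamma\le1$.

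Exactly $d_{B,y_e}-1$ other ties of $B$ share the label of $e$. Hence $\sum_{e'\ne e}(\omega_{ee'}-1)\le r\gamma$ in every configuration. Summing Lemma 2 over ordered pairs yields

$$\mathbb E(LF)^2=\sum_e\mathbb E(L_eF)^2+\sum_{e\ne e'}\mathbb E[L_eF\,L_{e'}F]\ge(1-r\gamma)\,\mathbb E[F\,LF].$$

Every nonzero eigenvalue of $L$ is therefore at least $1-r\gamma$. The kernel of $L$ consists of constants, so the first bound follows.

Next normalize $\varphi(0)=\varphi(1)=1$ by changing the attributes. Then $1\le\varphi(d)\le(d!)^\gamma$, and

$$0\le\sum_B\ln g_B\le M\ln M.\tag{2}$$

If $r\gamma=1$, replace every $g_B$ by $g_B^{1-\delta}$ with $\delta=1/(M\ln M)$. The new model has gap at least $\delta/M$. By (2), its unnormalized weights $w'$ and the original weights $w$ satisfy $w'\le w\le3w'$. The unnormalized variance and Dirichlet form are

$$\min_{t\in\mathbb R}\sum_yw(y)(F(y)-t)^2\qquad\text{and}\qquad\sum_e\min_{G}\sum_yw(y)\big(F(y)-G(y_{E\setminus e})\big)^2 .$$

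Both are homogeneous and increasing in $w$, so the original gap is at least $\delta/(3M)$.

Finally, (2) bounds the density of the starting law by $e^{M\ln M}$. Both gap bounds thus give polynomial mixing. □

## 5 Hardness beyond the threshold

Fix a connected attractive factor $g$ on $\Delta$ positions with $(r-1)(\lambda(g)-1)>1$. Constants in this section depend only on $g$ and $r$.

### 5.1 A network with large fluctuations

A *random $n$-lift* of a factor graph $G_0$ has $n$ copies of each tie and each group. For every incidence of $G_0$, it joins the corresponding copies by an independent uniform matching. We give all copies of tie $e$ the attribute factor $\exp(h_ey)$. Let $X_e$ count the positive copies of $e$, and put $X=\sum_eX_e$.

Write $H$ for entropy, and let $S(q)$ be the maximum of $H(\pi)+\mathbb E_\pi\ln g$ over laws $\pi$ with marginals $q$. If tie $e$ lies in $r_e$ groups, the *Bethe functional* is

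$$\Phi(q)=\sum_BS(q_B)-\sum_e(r_e-1)H(q_e).$$

**Fact 4** (Ruozzi 2012) For a binary factor graph with attractive factors, $\ln Z(h)\ge\max_q\{\Phi(q)+h\cdot q\}$.

**Lemma 3** *There are a factor graph $G_0$ built from $g$ with overlap at most $r$, a tie $o$ in fewer than $r$ groups, and a bounded box $\mathcal H$ with the following property. For large $n$, with probability at least $0.99$ over the lift, some $h\in\mathcal H$ gives*

$$\mathrm{Cov}(X_o,X)=\Omega(n^2/\ln n),\qquad\mathrm{Var}(X_o)=\Omega(n^2/\ln n).$$

*Proof* Choose a field under which the correlation matrix of $g$ has an eigenvalue above $r/(r-1)$. Let $q^*$ be the marginals, $\Sigma$ the covariance matrix, and $D$ its diagonal. The Hessian of

$$\Phi_1(q)=rS(q)-(r-1)\sum_jH(q_j)$$

at $q^*$ is $(r-1)D^{-1}-r\Sigma^{-1}$. It has a positive direction.

*The base graph.* For a large constant $\ell>r\Delta$, take groups $(i,s)\in\mathbb Z_\ell\times[r]$ and ties $(x,j)\in\mathbb Z_\ell\times[\Delta]$. Position $j$ of group $(i,s)$ holds tie $(i+js,j)$. This graph is connected, and two groups share at most one tie.

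Replace one occurrence of tie $(0,1)$ by a fresh tie. If every tie in position $j$ has marginal $q_j$, the Bethe functional equals $\ell\Phi_1(q)+H(q_1)$. For large $\ell$ it is not concave near $q^*$. Let $G_0$ be a component whose functional is not concave. It contains $(0,1)$ or the fresh tie, and we call that tie $o$.

*Two maximizers.* The continuous function $\Phi$ lies strictly below its concave envelope at some interior point. A supporting hyperplane of the envelope there touches $\Phi$ at two or more points. Hence, for some $h^0$, the function $\Phi(q)+h^0\cdot q$ attains its maximum $\Phi^*$ at points $q^+$ and $q^-$ with $q^+_e>q^-_e$ for some $e$.

Applying Fact 4 to the lift, with marginals copied from $q^\pm$, gives

$$\ln Z(h^0+s\mathbf 1_e)+\ln Z(h^0-s\mathbf 1_e)\ge2n\Phi^*+ns(q_e^+-q_e^-).\tag{3}$$

For an upper bound, classify labelings by the empirical laws $\pi_B$ on the copies of each group. These have consistent marginals $q$, and

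$$\mathbb E Z(h^0)=\sum_{\pi}e^{nh^0\cdot q}\prod_a\binom n{nq_a}^{1-r_a}\prod_B\binom{n}{n\pi_B}e^{n\mathbb E_{\pi_B}\ln g}\le n^{O(1)}e^{n\Phi^*}.$$

With probability at least $0.99$, therefore, $\ln Z(h^0)\le n\Phi^*+O(\ln n)$.

Take $s=C\ln n/n$ in (3), with $C$ large. The second difference of $\ln Z$ is then at least $\ln n$. Its second derivative is $\mathrm{Var}(X_e)$, so $\mathrm{Var}(X_e)=\Omega(n^2/\ln n)$ at some field within distance $s$ of $h^0$. By FKG, the same lower bound holds for $\mathrm{Var}(X)$.

*Transfer to $o$.* Suppose that ties $a,b$ of the lift are strictly attractive in some group. Conditional log-odds are bounded, so there is a constant $c>0$ for which $\mathbb E[y_b\mid y_{E\setminus b}]-cy_a$ is increasing. FKG gives

$$\mathrm{Cov}(y_b,X)\ge\mathrm{Cov}(y_b,X-y_b)\ge c\,\mathrm{Cov}(y_a,X-y_b)\ge c\,(\mathrm{Cov}(y_a,X)-1).$$

Sum over copies, and iterate along paths of strictly attractive pairs in $G_0$. Such a path leads from every tie to $o$, so

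$$\mathrm{Cov}(X_o,X)\ge c'\,\mathrm{Var}(X)-O(n).$$

This proves the first claim, and Cauchy–Schwarz gives the second. □

### 5.2 From fluctuations to binary variables

Assume an oracle that approximates $Z$ for $\mathrm{Infer}(\{g\},r)$. Let $R$ be a large integer, and set

$$n=R^{600},\qquad\eta=R^{-10},\qquad T=R^{17}.$$

For a fixed lift and field $h\in\mathcal H$, put $m=X_o/n$. We first show that copies of $m$ can be made to interact.

**Lemma 4** *Let $m_1,\dots,m_k$ be independent copies of $m$, with $k\le R$. Let $K_{ij}\ge0$ have sum at most $R^{30}$, and let $|t_i|\le n^3$. With the oracle, one can estimate*

$$\mathbb E\exp\Big(\sum_{i\le j}K_{ij}m_im_j+\sum_it_im_i\Big)$$

*within relative error $R^{-70}$, in randomized polynomial time and with exponentially small failure probability.*

*Proof* Take $k$ copies of the lift. The linear terms are changes to the attributes of the copies of $o$.

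Fill all positions of $g$, except a strictly attractive pair, with fresh labeled ties. After adjusting attributes, this is an Ising edge with some correlation $\tau\in(0,1)$. A path of $l$ such edges has correlation $\tau^l$. Adjusting the attributes at its ends, we obtain a *wire* of length $\Theta(\log n)$ that contributes a known constant times $\exp(\delta yy')$, with $\delta=\Theta(R^{-200})$.

For each $i\le j$, add $\lfloor K_{ij}/\delta\rfloor$ wires. Choose their ends independently and uniformly among the copies of $o$ in lifts $i$ and $j$. There are $N=O(R^{230})$ wires. With probability $1-o(1)$ all their ends are distinct, so the overlap remains at most $r$.

For a fixed labeling of the lifts, let $Y=\delta\sum_{\text{wires}}(yy'-m_im_j)$. Its summands are independent and centered over the choice of wires. Jensen's inequality and Hoeffding's lemma give

$$\mathbb E(e^Y-1)^2\le e^{N\delta^2/2}-1=O(R^{-170}).$$

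Average over labelings with the desired weights and apply Markov's inequality. With probability $1-o(1)$, the constructed partition function is within relative error $R^{-80}$ of the desired one. The floors add only $O(R^2\delta)$. Divide by the known constants and by the partition functions of the separate lifts, and take the median of repeated trials. □

The law of $m$ is unknown, and it need not be close to a two-point law. The next lemma finds a self-interaction that makes it so. Write $\mathbb E_{K,t}$ for expectation after reweighting by $\exp(Km^2+tm)$.

**Lemma 5** *Suppose that the lift satisfies Lemma 3. With the oracle, one can find $h\in\mathcal H$, $T\le K\le R^{28}$, $|t|\le n^2$ and $a,b\in[0,1]$ with $b-a\ge1/R$ such that*

$$\ln\mathbb E_{K,t}\,e^{\pm T(m-a)(m-b)}\le10\eta T,\qquad\Big|\mathbb E_{K,t}\,m-\frac{a+b}2\Big|\le10\eta.\tag{4}$$

*Proof* We first prove existence with room to spare. Take $h$ from Lemma 3, and let $V(x)=\ln\Pr(m=x)$ on $\{0,1/n,\dots,1\}$. Since $\mathrm{Var}(m)=\Omega(1/\ln n)$, there are two values at distance at least $4/R$, each with probability at least $n^{-3}$. Let $z$ be their midpoint.

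For $K\ge T$, consider the upper concave envelope of $V(x)+Kx^2$. Choose a linear piece whose interval $[a_K,b_K]$ contains $z$, and subtract $Kx^2$ from its line. This gives a quadratic $Q_K\ge V$ with leading coefficient $-K$ and with equality at $a_K$ and $b_K$. Using $V\le0$ and then the two values above,

$$K(z-a_K)(b_K-z)\ge Q_K(z)\ge4K/R^2-3\ln n\ge K/R^2 .$$

Thus $a_K<z<b_K$ and $b_K-a_K\ge2/R$.

The quadratic $Q_K-Q_{K+T}$ has leading coefficient $T$. It is nonpositive at $a_K,b_K$ and nonnegative at $a_{K+T},b_{K+T}$. Its roots $a',b'$ therefore satisfy

$$a_{K+T}\le a'\le a_K<b_K\le b'\le b_{K+T}.$$

So the intervals grow with $K$ inside $[0,1]$. For some multiple $K$ of $T$ in $[2T,2T/\eta]$, their length grows by at most $\eta$ between $K-T$ and $K+T$. Put $a=a_K$ and $b=b_K$. Comparing roots gives

$$\pm T(x-a)(x-b)\le Q_K(x)-Q_{K\pm T}(x)+2\eta T\le Q_K(x)-V(x)+2\eta T.$$

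Choose $t$ so that the reweighted law is proportional to $e^{V-Q_K}$. These weights are at most one, with equality at $a$ and $b$. The logarithms in (4) are then at most $2\eta T+\ln(n+1)$.

Increasing $t$ by $R^2$ moves the mean above $b-1/R$, because values below $b-1/(2R)$ then have probability at most $(n+1)e^{-R/2}$. Decreasing $t$ by $R^2$ likewise moves it below $a+1/R$. An intermediate choice makes the mean exactly $(a+b)/2$ and keeps the logarithms below $3\eta T$. Since $|V|=O(n)$ and $b-a\ge2/R$, we have $|t|=O(nR)$.

To find such parameters, search over multiples $K$ of $T$ and a grid of mesh $n^{-2}$ for $(h,t,a,b)$. The dimension is constant, so the grid has polynomial size. Rounding to it changes the quantities in (4) by $O(1/n)$. Lemma 4 estimates the logarithms, since $K\pm T\ge0$. It also estimates the mean within $2\eta$, by a difference quotient in $t$ with step $\eta$. Accept a point with $b-a\ge1/R$ whose estimates satisfy (4) with $5$ in place of $10$. □

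### 5.3 Theoretical analysis

**Theorem 3** *If $g$ is a strictly positive, connected, attractive binary factor with $(r-1)(\lambda(g)-1)>1$, then $\mathrm{Infer}(\{g\},r)$ is #BIS-hard. For $r=2$, this holds when the ties are the edges of a simple graph and each group consists of the ties of one user.*

*Proof* Take a bipartite graph on $k$ vertices and an accuracy $\varepsilon$. Direct its edges from left to right, and complement the indicators on the right. Its independent sets then correspond to vectors $x\in\{0,1\}^k$ with $x_i\le x_j$ on every edge $(i,j)$. Let $I\ge1$ be their number.

Choose a sufficiently large $R\ge k/\varepsilon$, draw a lift, and apply Lemma 5. Under the reweighted law, put $x=(m-a)/(b-a)$. By (4) and Markov's inequality,

$$\Pr\big(|(m-a)(m-b)|>20\eta\big)\le2e^{-10R^7}.$$

Outside this event, $x$ is within $40R^{-8}$ of $0$ or $1$. The condition on the mean shows that each case has probability $\frac12+O(R^{-8})$.

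For $k$ independent copies of $x$, consider

$$\Lambda=\mathbb E\exp\Big(-R^2\sum_{(i,j)}x_i(1-x_j)\Big).$$

The exponent is always at most $R^6$, so the exceptional events contribute at most $2k\,e^{R^6-10R^7}$. Elsewhere, rounding the $x_i$ changes the exponent by $O(R^{-4})$. Rounded vectors that violate a constraint contribute $O(e^{-R^2})$ in total. Therefore

$$\Lambda=2^{-k}I\,(1+O(R^{-4})).$$

As a polynomial in the $m_i$, the exponent has nonnegative quadratic coefficients with sum at most $R^6$. Up to a known constant, $\Lambda$ is thus a ratio of two quantities covered by Lemma 4. This approximates $I$ within $\varepsilon$.

In all the instances constructed, two groups share at most one tie. For $r=2$, regard the groups as users, and give each tie that lies in only one group a fresh second endpoint. The result is a simple graph. □

We can now state the two classifications.

**Theorem 4** *Let $r\ge2$.*

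*(a) For a finite family $\mathcal G$ of attractive binary pairwise factors, $\mathrm{Infer}(\mathcal G,r)$ is tractable if $\max_{g\in\mathcal G}\lambda(g)\le r/(r-1)$, and #BIS-hard otherwise.*

*(b) Let $\gamma\ge0$, and let $\mathcal G_\gamma$ contain the factors $g(y)=\big((\sum_jy_j)!\big)^\gamma$ of all sizes. Then $\mathrm{Infer}(\mathcal G_\gamma,r)$ is tractable if $\gamma\le1/r$, and #BIS-hard otherwise. Hardness holds already for one fixed group size.*

*Proof* Tractability follows from Theorems 1 and 2.

For hardness in (a), take a connected component of a factor that attains the maximum. Fill the remaining positions with fresh labeled ties and apply Theorem 3.

For (b), let $\gamma>1/r$. Every factor in $\mathcal G_\gamma$ is attractive and connected, so it suffices to find one with $\lambda>r/(r-1)$. Suppose that there is none.

In the factor of size $\Delta$, give each positive tie weight $e^t\Delta^{-\gamma}$. Let $d$ be the number of positive ties, and put $q_\Delta(t)=\mathbb Ed/\Delta$. Then

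$$0\le\frac{\partial}{\partial t}\operatorname{logit}q_\Delta=\frac{\mathrm{Var}(d)}{\Delta q_\Delta(1-q_\Delta)}\le\frac r{r-1}.\tag{5}$$

By Stirling's formula, as $\Delta\to\infty$ the ratio $d/\Delta$ concentrates on the maximizers of

$$H(q)+\gamma(q\ln q-q)+tq.$$

If $\gamma>1$, this function is not concave. Its maximizer then jumps at some $t$, contradicting (5). If $\gamma\le1$, it is strictly concave, and each $q\in(0,1)$ is the maximizer for $t=\operatorname{logit}q-\gamma\ln q$. The derivative of $t$ with respect to $\operatorname{logit}q$ is $1-\gamma(1-q)$. For small $q$ this is below $1-1/r$, again contradicting (5). □

To recover the motivating examples, put $\tau=\tanh J$. In the first, $\rho=\lambda-1$ solves $\rho^2=(\Delta-2)\tau^2\rho+(\Delta-1)\tau^2$. In the second, $\rho=2\tau/(1-\tau+\tau^2)$. Setting $\rho=1$ gives the stated thresholds.

## 6 Distributed learning

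The distributed method of Zhuang et al. discards the pair factors that cross a partition. Let $p'$ be the posterior after discarding any set of pair couplings. Let $w_e$ be the total discarded coupling at tie $e$.

**Theorem 5** *Consider attractive binary pairwise factors with overlap at most $r$.*

*(a) Assume the hypothesis of Lemma 1. If changing tie $e$ changes a function $F$ by at most $2s_e$, then, for all attributes and known labels,*

$$|\mathbb E_pF-\mathbb E_{p'}F|\le\chi\,\|s\|\,\|w\|.$$

*In particular, $\sum_e(\mathbb E_p\sigma_e-\mathbb E_{p'}\sigma_e)^2\le\chi^2\sum_ew_e^2$. If, in each group of $p$, all pairs have the same coupling, then the bound $\chi\|s\|_\infty\|w\|_1$ also holds for $F$.*

*(b) If $(r-1)(\lambda(g)-1)>1$, there are arbitrarily large instances built from $g$ in which discarding one pair coupling gives*

$$\sum_e|\mathbb E_p\sigma_e-\mathbb E_{p'}\sigma_e|=\Omega(M/\log M).$$

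*Proof* (a) Let $D(\sigma)$ be the discarded part of the exponent, and interpolate by $p_t\propto p'e^{tD}$. The derivative of $\mathbb E_{p_t}F$ is $\mathrm{Cov}_{p_t}(F,D)$.

The four functions $s\cdot\sigma\pm F$ and $w\cdot\sigma\pm D$ are increasing. Adding their FKG inequalities in pairs, as in Newman (1980), gives

$$|\mathrm{Cov}_{p_t}(F,D)|\le\mathrm{Cov}_{p_t}(s\cdot\sigma,w\cdot\sigma)\le s^T\Gamma w.$$

The last step uses Fact 2 and Griffiths' inequality, with $\Gamma$ taken in the uncut model. Integrate and apply Lemma 1. Linear functions $F$ give the bound on marginals.

With equal couplings inside each group, the row sums of $A$ are at most $\lambda-1$. Inequality (1) then bounds the row sums of $\Gamma$ by $\chi$, which proves the last assertion.

(b) Pass to a connected component as in Theorem 4, and take the lift of Lemma 3. Some copy $a$ of $o$ has $\mathrm{Cov}(y_a,X)=\Omega(n/\ln n)$. Hence

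$$\mathbb E[X\mid y_a=1]-\mathbb E[X\mid y_a=0]=\Omega(n/\ln n).$$

Attach one more group to $a$, with all its other ties labeled, and cancel its effect through $f_a$. Discarding one of its positive couplings at $a$ shifts the bounded log-odds of $a$ by a nonzero constant. The law of the other ties given $y_a$ is unchanged. Thus $\mathbb EX$ changes by $\Omega(n/\ln n)$, and $M=\Theta(n)$. □

Each coordinate of the PLP-FGM gradient is a difference of two expected feature sums, one with the known labels and one without. Suppose that features are bounded, each tie meets boundedly many pair factors, and $\varepsilon M$ of these factors are discarded. At any parameter covered by Lemma 1, partitioning then changes each gradient coordinate by $O(\chi\sqrt\varepsilon)$ per tie. With equal couplings inside groups, the error is $O(\chi\varepsilon)$. These bounds concern true expectations, which Theorem 1 estimates efficiently. They do not cover the additional error of belief propagation.

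## 7 Related work

**Attractive spin systems** Jerrum and Sinclair (1993) approximate the attractive Ising partition function when all fields have the same sign. For arbitrary fields and maximum degree $r$, Mossel and Sly (2013) prove rapid mixing when $(r-1)\tanh J<1$. Chen et al. (2025) treat the critical point, and hardness beyond it follows from Cai et al. (2016). This known picture is the case of Theorem 4(a) in which every group is a single pair, since then $\lambda=1+\tanh J$.

Combining the inequality of Ding et al. with a multiscale argument, including at criticality, is an idea of Bauerschmidt and Dagallier (2024). Lemma 1 supplies the estimate needed for grouped factors. It is a version for groups of the walk bound of Fisher (1967).

**Variables on edges** Overlap two is the setting of Holant problems. McQuillan (2012) studies their hardness with variable weights, and Guo et al. (2021) give algorithms for factors satisfying second-order recurrences. Repulsive factors are treated by Dyer et al. (2021) for line graphs, and by Chen and Gu (2024) and Chen, Chen and Zhang (2026) for log-concave factors. To our knowledge, sharp thresholds for the attractive classes in Theorem 4 were not previously known.

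Theorem 2 uses the Bochner method of Boudou et al. (2006), recently developed for spin systems by Chen and Liu (2026) and Leake and Li (2026). Its specific ingredient is Lemma 2, whose error term is paid only on configurations where two ties agree.

**Random lifts** Using phase coexistence for hardness goes back to Sly (2010). The relation between lifts and the Bethe functional is developed by Vontobel (2013). Reductions in Sly's style identify two phases and prove near-independence of terminals within each. Lemmas 4 and 5 need only a variance bound, which is why they apply to every connected attractive factor above the threshold.

## 8 Conclusion

For a finite family of attractive binary pairwise factors, one eigenvalue computed from a single group decides whether tie inference is tractable or #BIS-hard. The same threshold separates a regime in which graph partitioning has bounded effect from one in which a single discarded factor can have a nearly global effect. For power-law reinforcement, the threshold is the exponent $1/r$.

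Two questions remain open. For general higher-order attractive factors, we prove only hardness above the threshold, and we do not know whether the same eigenvalue condition guarantees tractability. Our algorithms also exclude repulsive factors such as the co-advisee constraint, so the mixed case is not classified.
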